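# The Expressive Power of Elaboration Tolerant Causal Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal literals allow a logic program to derive conclusions from the causes of its atoms. They were introduced so that a law such as "whoever causes an accident is fined" could be written once and then added to any description of how accidents happen. We determine which laws can be written in this way. A *law* is here a finite set of rule schemata with necessary and contributory literals. Its variables range over an ordered set of agents, and it reads one atom of the description, the effect. It is *elaboration tolerant* if its verdicts do not depend on how the background rules are labelled.

We prove that elaboration tolerant laws express exactly the judgements computable, in space polynomial in the number of agents, by asking which coalitions suffice for the effect. Laws without negation or necessary literals express exactly the monotone ones. Laws in which negation and necessary literals are stratified by predicate express exactly those that change only polynomially often as more coalitions become sufficient. In particular, Wright's NESS test can be written as a law, but not as a stratified one. Finally, we give a judgement that has a negation-free law with contributory literals, but no stratified law over monotonic causal queries, computable or not. No complexity-theoretic assumption is used.

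## 1 Introduction

In Logic Programming (LP), an atom is true because it can be derived. The causal semantics of Cabalar, Fandinno and Fink (2014a) records these derivations as graphs of rule labels, and *causal literals* allow other rules to inspect them. They were first defined for monotonic queries (Fandinno 2015) and then for non-monotonic ones, such as necessary and contributory cause (Fandinno 2016). The goal was *elaboration tolerance* (McCarthy 1998): a law should mention the agents and the effect, and keep working when the story connecting them is rewritten.

It is not obvious how far this goal has been reached. Consider the program

$$
suzy: oil \qquad billy: speed \qquad r_1: accident\leftarrow oil \qquad r_2: accident\leftarrow oil,\ speed \tag{1}
$$

together with the law

$$
liable(X)\leftarrow X\ \mathtt{contributed}\ accident. \tag{2}
$$

The value of $accident$ is $suzy\cdot r_1+(suzy*billy)\cdot r_2$, so both agents are liable. If we erase the names $r_1$ and $r_2$, the value becomes $suzy+suzy*billy=suzy$, and Billy is acquitted. His verdict depends on whether someone chose to name two rules.

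Can (2) be repaired? Can we also write a law that fines the agents who are *most* responsible? A law has no access to the intermediate atoms or the labels of the story, and there is no bound on their number. We show that both laws can nevertheless be written, and we characterise all the laws that can.

Our contributions are organised as follows. Section 2 recalls causal programs. Section 3 defines laws over an ordered set of agents, and shows that the verdict of an elaboration tolerant law is a function of the sufficient coalitions. Section 4 contains the main result: these functions are exactly those computable in polynomial space. It also characterises the negation-free and the stratified laws, counting necessary literals as a form of negation. Section 5 shows that (2) has a repair, but no stratified one. Section 6 shows that monotonic queries and stratified negation cannot replace contributory literals. Section 7 discusses related work, and the Appendix contains the proofs.

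## 2 Causal Programs

We use the graph representation of values from (Cabalar et al. 2014a). The supply of labels is countably infinite, and all programs and terms are finite.

**Definition 1 (Value).** A *cause* is a finite, reflexive and transitive directed graph whose vertices are labels. A *value* is a set of causes closed under supergraphs. By $\max t$ we denote the set of subgraph-minimal members of a value $t$, called its *maximal causes*. ∎

Subgraphs and supergraphs are always understood to be causes. A cause, and in particular a label, stands for the set of its supergraphs. Addition $+$ is union, product $*$ is intersection, $0$ is the empty value and $1$ contains all causes. Application $t\cdot u$ is generated by taking $G\in t$ and $H\in u$, adding all edges from $G$ to $H$, and closing transitively. Thus, for a label $r$,

$$
G\in t\cdot r\quad\text{iff}\quad r\text{ is a vertex of }G\text{ and }G_r\in t, \tag{3}
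$$

where $G_r$ is the subgraph induced by the vertices with an edge to $r$. A *term* is an expression built from labels with these operations.

**Syntax.** A *causal literal* $(\psi::q)$ consists of an atom $q$ and a *query* $\psi(G,t)\in\{0,1\}$, anti-monotonic in $t$. An atom abbreviates the literal whose query is constantly $1$. For a finite non-empty set $A$ of labels:

- the query of $(A\ \mathtt{contributed}\ q)$ holds iff $G$ has a vertex in $A$;
- the query of $(A\ \mathtt{necessary}\ q)$ holds iff every cause in $t$ has a vertex in $A$.

A query is *monotonic* if it ignores $t$ and the causes it accepts are closed under subgraphs. Neither of the two queries above is monotonic.

A *program* is a set of rules $r:p\leftarrow L_1,\dots,L_m$, where $r$ is a label or $1$. Each $L_j$ is a term, or a causal literal preceded by at most two negations. An omitted label is $1$, and such a rule is *unlabelled*.

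**Semantics.** An interpretation $I$ assigns values to atoms, and

$$
I(\psi::q)=\sum\{\,G\in\max I(q)\mid \psi(G,I(q))=1\,\}.
$$

A literal is *true* if its value is not $0$. The value of $\mathit{not}\ L$ is $0$ if $L$ is true and $1$ otherwise. A rule is satisfied if $(I(L_1)*\dots*I(L_m))\cdot r\subseteq I(p)$.

**Definition 2 (Causal stable model; Fandinno 2016).** The *reduct* $P^I$ is obtained in three steps:

1. delete the rules containing a false negated literal;
2. delete the remaining negated literals;
3. in each non-monotonic literal $(\psi::q)$, replace $\psi$ by the query that accepts the subgraphs of those $G\in\max I(q)$ with $\psi(G,I(q))=1$.

The interpretation $I$ is a *stable model* of $P$ if it is the least model of $P^I$. ∎

We use two results from (Fandinno 2016). First, a program without negation whose queries are monotonic has a least model, obtained by iterating its rules from $0$. The second is the *Splitting Theorem*. If no head atom of $P_2$ occurs in $P_1$, then the stable models of $P_1\cup P_2$ are those of $P_2\cup\{p\leftarrow I(p)\mid p\text{ occurs in }P_1\}$, where $I$ ranges over the stable models of $P_1$.

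## 3 Laws and elaboration tolerance

The agents are $1,\dots,n$, with $n\ge2$, and agent $i$ has an *action label* $a_i$. The remaining labels are divided into infinitely many *background* labels and infinitely many *private* labels. Some atoms are also private. A distinguished non-private atom $e$ is the *effect*.

**Definition 3 (Case).** A *domain* is a program $D$ without private symbols, whose bodies consist of atoms and negated atoms, and in which action labels label only facts. A *case* consists of $n$, a domain $D$ and a stable model $I$ of $D$. ∎

**Definition 4 (Law).** A *law* $\Lambda$ is a finite set of rule schemata whose variables range over the agents, such that:

- its atoms are $e$, which occurs only in bodies, and private atoms $p(X_1,\dots,X_k)$, including $liable(X)$;
- its labels are action labels $a_X$ and private labels $\ell(X_1,\dots,X_k)$;
- its causal literals are atoms, contributory literals and necessary literals.

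By $\Lambda_n$ we denote its grounding, together with unlabelled facts for the private predicates $\mathit{first}$, $\mathit{last}$ and $\mathit{succ}$ on $1,\dots,n$. ∎

A law *decides* a case if $D\cup\Lambda_n$ has a stable model extending $I$, and all such models make the same atoms $liable(i)$ true. The set of these $i$ is the *verdict*.

To *relabel* a case is to add, erase or change background labels of its rules. The model $I$ is replaced by the unique stable model with the same true atoms (Cabalar et al. 2014a, Theorem 6).

**Definition 5 (Elaboration tolerance).** A law is *elaboration tolerant* if it decides every case and relabelling never changes its verdict. ∎

This is one precise reading of McCarthy's informal notion. It asks for little, but we will see that it implies tolerance to many other changes.

**Definition 6 (Game and judgement).** A *game* is a monotone function $f$ from the subsets of $\{1,\dots,n\}$ to $\{0,1\}$. In the game of a case, $f(S)=1$ iff some cause in $I(e)$ contains no $a_i$ with $i\notin S$. We then call $S$ *sufficient*.

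A *judgement* $\mathcal J$ assigns a bit $\mathcal J(f,i)$ to every game $f$ and each of its agents $i$. A law *expresses* $\mathcal J$ if it decides every case with verdict $\{i\mid\mathcal J(f,i)=1\}$, where $f$ is the game of the case. ∎

In program (1), a coalition is sufficient iff it contains Suzy.

**Proposition 1.** *A law is elaboration tolerant iff it expresses some judgement.*

Hence a law that tolerates relabelling tolerates every change that preserves the game, such as inserting intermediate events in a causal chain.

## 4 Laws with non-monotonic causal literals

A judgement is *in polynomial space* if a deterministic machine, given $n$, $i$ and an oracle for $f$, computes $\mathcal J(f,i)$ in space $n^{O(1)}$, query tape included. The size of the domain plays no role in this bound.

**Theorem 1.** *A judgement is expressed by some law iff it is in polynomial space. The law can be chosen to have no necessary literals, a single schema with a contributory literal, and exactly one stable model extending each case.*

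The difficulty lies in the background labels. A law can store exponentially many values in one atom, by indexing them with private labels. It cannot complement these values index by index, because their causes contain background labels that it can neither name nor erase. The law in our proof first *counts* the sufficient coalitions, using $O(n)$ negations. Once their number $k$ is known, "$S$ is not sufficient" becomes the positive statement "$k$ coalitions other than $S$ are sufficient."

We now restrict the use of negation. By a *test* we mean a negated literal or a necessary literal.

**Definition 7 (Layered law).** A ground program has *$s$ layers* if its atoms can be given ranks $0,\dots,s-1$ so that each head has rank at least that of its body atoms, and greater than that of the atoms in its tests. A law is *layered* if its predicates can be ranked in this way. It is *test-free* if it has no tests. ∎

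Layering is the usual stratification by predicates. Unlike the ground stratification of (Fandinno 2016), it bounds the number of layers independently of $n$, and it allows recursion through contributory literals.

Games are ordered pointwise. A judgement is *monotone* if $f\le g$ implies $\mathcal J(f,i)\le\mathcal J(g,i)$.

**Theorem 2.** *A judgement is expressed by some test-free law iff it is monotone and in polynomial space.*

So contributory literals, although non-monotonic, yield on their own exactly the monotone part of Theorem 1.

**Definition 8 (Reversals).** The *number of reversals* of $\mathcal J$ for $n$ agents is the largest $m$ for which there are an agent $i$ and games $f_0\le\dots\le f_m$ with $\mathcal J(f_{j-1},i)\ne\mathcal J(f_j,i)$ for all $1\le j\le m$. ∎

It counts how often a verdict can be overturned as new ways of producing the effect are discovered.

**Theorem 3.** *A judgement is expressed by some layered law iff it is in polynomial space and its number of reversals is bounded by a polynomial in $n$. Two layers always suffice.*

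## 5 Laws and their relation with actual causation

Say that $i$ is *pivotal* in $S$ if $S$ is sufficient and $S\setminus\{i\}$ is not. The but-for test asks whether $i$ is pivotal in the set of all agents. It has at most two reversals.

Wright's (1985) NESS test, applied to a game, asks whether $i$ is pivotal in *some* coalition. Equivalently, $i$ belongs to a minimal sufficient coalition. This is what law (2) computes on domains without background labels. By Proposition 1, it is the only judgement that an elaboration tolerant law can express if it agrees with (2) on those domains.

Graded notions can be read from the game as well. The degree of responsibility of $i$ (Chockler and Halpern 2004) is $1/(n-|S|+1)$ for a largest $S$ in which $i$ is pivotal, and $0$ if there is none. The Shapley and Banzhaf values are weighted counts of the coalitions in which $i$ is pivotal.

**Corollary 1.** *The NESS test is expressed by a law, but by no layered law. For each of the three graded notions, the judgement "no agent has a greater value than $i$" is expressed by a law.*

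## 6 Laws with monotonic causal queries

Contributory literals are not monotonic, but this alone does not show that they allow new laws. Auxiliary atoms, negation and well-chosen monotonic queries might simulate them. The next result rules this out for layered laws.

The *size* of a ground program is its number of symbols, a monotonic query counting as one symbol. The queries below are arbitrary. They may inspect background labels and need not be computable.

**Theorem 4.** *There is a judgement $\mathcal J$, expressed by a test-free law, with the following property for all sufficiently large $n$. Let $P$ be a ground program of size $z$ with $s$ layers, whose queries are all monotonic. Suppose that its labels are private or action labels, and that its atoms are private except for $e$ in bodies. If $P$ gives the verdict of $\mathcal J$ on all cases with $n$ agents, then*

$$(z+1)^s\ \ge\ 2^{n/209}.$$

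*In particular, no layered law expresses $\mathcal J$ if monotonic queries are used in place of contributory and necessary ones.*

The bound on the number of layers is essential. With unrestricted negation, monotonic queries can express every judgement in polynomial space (Remark 1).

## 7 Conclusions, related work and open issues

We have characterised the elaboration tolerant laws of Definitions 4 and 5, and their test-free and layered fragments. Any notion of responsibility computable from the game in polynomial space can be defined from contribution and negation, by rules that never have to be adapted to the domain.

The closest work is (Fandinno 2016), which introduces the language and illustrates its elaboration tolerance by examples. Cabalar et al. (2014b) study the complexity of recognising sufficient and necessary causes. In databases, Meliou et al. (2010) compute the causes of a conjunctive query with a Datalog program built for that query, and Thapa and Staab (2026) obtain causes and responsibility in positive Datalog from minimal supports. Here, by contrast, one program must serve every domain. Bonner (1990) captured polynomial space with hypothetical Datalog. The difference operation of Appendix A.4 is dual to intuitionistic implication, whose connection with polynomial space goes back to Statman (1979).

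Several techniques come from circuit complexity. Replacing negation by counting is the idea behind the constructions of Fischer (1975) and Berkowitz (1982), and counting reversals is due to Markov (1958). Afrati et al. (1995) applied monotone circuit bounds to Datalog.

In Theorem 4, the new step is the reduction from arbitrary monotonic queries to circuits (Lemma 6). The circuit argument after it follows Razborov (1985), Andreev (1985), Amano and Maruoka (2005) and Cavalar et al. (2022). Nearly optimal bounds on the number of negations in circuits are due to Kardeş (2026) and Sheshadri (2026). We prove the form we need and claim no new circuit lower bound.

A judgement can read an arbitrary string from the bits $f(\{i\})$, so the verdict of a fixed law can be PSPACE-hard. By Remark 1, this also happens with very simple monotonic queries. The NP bound recalled in Section 7 of (Fandinno 2016) therefore cannot cover all programs with polynomial-time monotonic queries, unless NP = PSPACE.

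Two issues remain open. Our constructions use the order on the agents, and we do not characterise the laws that lack it. Also, the game records which actions produce the effect under the defaults that actually hold. It says nothing about defaults that would have changed had the agents acted differently, so laws about prevention would need richer values.

## References

Afrati, F., Cosmadakis, S. and Yannakakis, M. 1995. On Datalog vs. polynomial time. *JCSS* 51.

Alweiss, R., Lovett, S., Wu, K. and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194.

Amano, K. and Maruoka, A. 2005. A superpolynomial lower bound for a circuit computing the clique function with at most (1/6) log log n negation gates. *SIAM J. Comput.* 35.

Andreev, A. 1985. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Doklady* 31.

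Bell, T., Chueluecha, S. and Warnke, L. 2021. Note on sunflowers. *Discrete Mathematics* 344.

Berkowitz, S. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Bonner, A. 1990. Hypothetical Datalog: complexity and expressibility. *TCS* 76.

Borodin, A. 1977. On relating time and space to size and depth. *SIAM J. Comput.* 6.

Cabalar, P., Fandinno, J. and Fink, M. 2014a. Causal graph justifications of logic programs. *TPLP* 14.

Cabalar, P., Fandinno, J. and Fink, M. 2014b. A complexity assessment for queries involving sufficient and necessary causes. *JELIA*.

Cavalar, B., Kumar, M. and Rossman, B. 2022. Monotone circuit lower bounds from robust sunflowers. *Algorithmica* 84.

Chockler, H. and Halpern, J. 2004. Responsibility and blame: a structural-model approach. *JAIR* 22.

Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Computing Surveys* 33.

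Fandinno, J. 2015. Towards deriving conclusions from cause-effect relations. *ASPOCP*.

Fandinno, J. 2016. Deriving conclusions from non-monotonic cause-effect relations. *TPLP* 16. arXiv:1608.00867.

Fischer, M. 1975. The complexity of negation-limited networks: a brief survey. *LNCS* 33.

Kardeş, G. 2026. Nearly optimal negation bounds for monotone Boolean functions. arXiv:2612.00464.

Markov, A. 1958. On the inversion complexity of a system of functions. *JACM* 5.

McCarthy, J. 1998. Elaboration tolerance. *Common Sense 98*.

Meliou, A., Gatterbauer, W., Moore, K. and Suciu, D. 2010. The complexity of causality and responsibility for query answers and non-answers. *PVLDB* 4.

Mulmuley, K. 1987. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica* 7.

Rao, A. 2020. Coding for sunflowers. *Discrete Analysis*.

Razborov, A. 1985. Lower bounds for the monotone complexity of some Boolean functions. *Soviet Math. Doklady* 31.

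Savitch, W. 1970. Relationships between nondeterministic and deterministic tape complexities. *JCSS* 4.

Sheshadri, K. 2026. Derandomized sunflowers with sharp independence and a square-root exponent for monotone circuits. arXiv:2608.07611.

Statman, R. 1979. Intuitionistic propositional logic is polynomial-space complete. *TCS* 9.

Thapa, R. B. and Staab, S. 2026. Causality and minimal supports in recursive Datalog. arXiv:2607.16443.

Wright, R. 1985. Causation in tort law. *California Law Review* 73.

## Appendix A. Proof of Results

### A.1 Preliminary facts

For a program $P$ without $e$ in its heads, let $P[t]=P\cup\{e\leftarrow t\}$. By the Splitting Theorem, the stable models of $D\cup\Lambda_n$ extending $I$ correspond to those of $\Lambda_n[I(e)]$. Iterating the rules of a reduct shows that the maximal causes in a stable model of $P[t]$ use only labels occurring in $P$ or $t$.

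**Lemma 1.** *Let the bodies of $P$ contain only terms, atoms and contributory literals. Then $P[t]$ has exactly one stable model $I$. For an atom or contributory literal $L$, whether $G\in I(L)$ depends on $t$ only through which subgraphs of $G$ belong to $t$. It is decidable in space polynomial in the sizes of $P$, $L$ and $G$, with an oracle for $t$.*

*Proof.* Let $I$ be any interpretation, let $J\subseteq I$ pointwise, and let $L=(A\ \mathtt{contributed}\ q)$. The reduct of $L$ accepts $H\in\max J(q)$ iff $H$ is a subgraph of some $H'\in\max I(q)$ meeting $A$. Since $H\in I(q)$, this forces $H=H'$. Conversely, a member of $\max I(q)$ that lies in $J(q)$ belongs to $\max J(q)$. So the value under $J$ of the reduct of $L$ is generated by those $H\in J(q)$ that meet $A$ and have no proper subgraph in $I(q)$.

Form an ordinary, infinite, normal program $\Pi$ with the following rules:

- $[p,G]\leftarrow[p,H]$, for each atom $p$ and $H\subsetneq G$;
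- $[p,G]\leftarrow[L_1,G_r],\dots,[L_m,G_r]$, for each rule $r:p\leftarrow L_1,\dots,L_m$ of $P[t]$ and each $G$ with vertex $r$ (if $r=1$, take every $G$ and put $G_r=G$);
- the fact $[u,G]$, for each body term $u$ and $G\in u$;
- $[L,G]\leftarrow[q,H],\ \{\mathit{not}\ [q,H']\mid H'\subsetneq H\}$, for $L$ as above and each $H\subseteq G$ meeting $A$.

By (3) and the previous paragraph, $J\subseteq I$ is a model of $P[t]^I$ iff it is closed under the ordinary reduct $\Pi^I$, after being extended to terms and literals by the last two kinds of rules. Stability of $I$ depends only on the models $J\subseteq I$. Hence the stable models of $P[t]$ and $\Pi$ correspond.

The program $\Pi$ is locally stratified by the number of edges of $G$, so it has exactly one stable model. Its rules for $G$ mention only subgraphs of $G$, which gives the second claim.

To compute the atoms $[\,\cdot\,,G]$, evaluate the conditions on proper subgraphs by recursive calls, one at a time. What remains is a definite program of polynomial size. The recursion depth is bounded by the number of edges of $G$. Membership in a term of $P$ is decided in polynomial space by recursion on the term. ∎

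In the rest of this subsection, $P$ is either the grounding of a law or a program whose queries are all monotonic. Its *conditions* are the following statements about an interpretation:

- "$L$ is true", for each atom of $P$ and each causal literal of $P$ that is not a necessary literal;
- "some cause in $I(q)$ avoids $A$", for each literal $(A\ \mathtt{necessary}\ q)$ of $P$.

The truth of a test is determined by the conditions on its atom. Given an assignment $y$ of truth values to the conditions, form $P_y$ as follows. Evaluate the negated literals according to $y$, deleting rules and literals as in the reduct. Replace each remaining $(A\ \mathtt{necessary}\ q)$ by $0$ if $y$ says that some cause avoids $A$, and by $(A\ \mathtt{contributed}\ q)$ otherwise. The program $P_y[t]$ has exactly one stable model. Let $c_y(t)$ be the truth value of condition $c$ in it.

**Lemma 2.** *The stable models of $P[t]$ are the stable models of those $P_y[t]$ for which $c_y(t)=y(c)$ for every condition $c$.*

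*Proof.* Suppose that $y$ lists the truth values of the conditions in $I$. If all causes in $I(q)$ meet $A$, the necessary and contributory literals have the same reduct with respect to $I$. Otherwise, the reduct of the necessary literal is constantly $0$. So $P[t]^I$ and $P_y[t]^I$ have the same models. ∎

Now let $P$ have size $z$ and $s$ layers, and give each condition the rank of its atom. By splitting, $c_y(t)$ depends only on the entries of $y$ of rank lower than $c$. So exactly one assignment $y_t$ satisfies the equations of Lemma 2. Let $\rho(t)$ be the vector whose $j$th entry counts the conditions of rank $j$ true in $y_t$. It takes at most $(z+1)^s$ values, which we order lexicographically, starting from rank $0$.

**Lemma 3.** *Suppose that $c_y(t)\le c_y(t')$ for all $c$ and $y$. If $c_{y_t}(t')=1$ for some condition $c$ false in $y_t$, then $\rho(t')>\rho(t)$. Otherwise, $y_{t'}=y_t$.*

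*Proof.* If there is no such $c$, then $y_t$ satisfies the equations for $t'$. Otherwise, let $j$ be the least rank of such a condition. By induction on the rank, $y_{t'}$ agrees with $y_t$ below $j$. At rank $j$, all true conditions remain true and at least one more becomes true. ∎

### A.2 Proof of Proposition 1

The value $I(e)$ is generated by the graphs of the derivations of $e$ in $D^I$, and the vertices of such a graph are the labels used. So $f(S)=1$ iff $e$ can be derived in $D^I$ without the action facts of agents outside $S$. Relabelling does not affect this, and therefore a law expressing a judgement is elaboration tolerant.

Conversely, write $a_S=\prod_{i\in S}a_i$. Erasing all background labels turns $I(e)$ into $\sum_{f(S)=1}a_S$. The verdict depends only on $n$ and $I(e)$, so the verdict of an elaboration tolerant law depends only on $f$. ∎

Every finite sum of products of action and background labels is the value of $e$ in some case: use one fact for each label and one unlabelled rule for each product. In particular, every game occurs.

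### A.3 Proof of Theorems 1, 2 and 3: necessity

Let $\Lambda$ express $\mathcal J$, and take $t=\sum_{f(S)=1}a_S$. Membership in $t$ takes one query to $f$. Enumerate the assignments $y$ for $\Lambda_n$. Compute each $c_y(t)$ by Lemma 1, enumerating the causes over the action labels and the labels of $\Lambda_n$. By Lemma 2, some $y$ satisfies all the equations, and it contains the verdict. This uses polynomial space.

Next, take distinct background labels $b_S$ and put $t_f=\sum_{f(S)=1}b_S*a_S$. This is the value of $e$ in a case with game $f$. Let $f\le g$. If $c_y(t_f)=1$, the condition is witnessed by a cause $G$ containing no $b_S$ with $f(S)=0$. The values $t_f$ and $t_g$ contain the same subgraphs of $G$, so $c_y(t_g)=1$ by Lemma 1.

If $\Lambda$ is test-free, applying this to the condition "$liable(i)$ is true" shows that $\mathcal J$ is monotone. If $\Lambda$ is layered, Lemma 3 shows that $\rho$ never decreases along a chain of games and increases at each reversal. So there are fewer than $(z+1)^s$ reversals, where $s$ is constant and $z$ is polynomial in $n$. ∎

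### A.4 Computing with causal values

Define the *difference* of two values by

$$
u-v=\{\,G\mid \text{some }H\subseteq G\text{ belongs to }u\text{ and not to }v\,\}.
$$

It is generated by the maximal causes of $u$ that are not in $v$.

A *causal circuit* is a sequence of gates. Each gate is $0$, $1$, an action or private label, the input $t$, or one of $u+v$, $u*v$, $u-v$ and $\neg u$ for earlier gates $u,v$. Here $\neg u$ is $1$ if $u=0$, and $0$ otherwise.

The input mentions no private label, and no gate uses application. So private labels occur in maximal causes only as isolated vertices. We may therefore describe the values of gates by pairs $(W,Z)$, ordered componentwise, where $Z$ is a set of private labels and $W$ is a cause over the other labels.

**Lemma 4.** *Let causal circuits $C_n$ be constructible in time polynomial in $n$. There is a law $\Lambda$ such that $\Lambda_n[t]$ has exactly one stable model, and in it $val(g)$ is true iff gate $g$ of $C_n$ has a non-zero value. If the circuits have no $\neg$ gates, the law is test-free.*

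*Proof.* Give each difference gate $u-v$ a new private label $m$, its *marker*, and let $M$ be the product of all earlier markers. Replace the gate by

$$
\{m\}\ \mathtt{contributed}\ (m*M*u+v).
$$

Write $\hat u$ for the new value of a gate $u$. We claim that $\hat u$ mentions only markers introduced so far, and that a marker-free cause $G$ belongs to $u$ iff $G$ together with all markers belongs to $\hat u$. In particular, $\hat u\ne0$ iff $u\ne0$.

Only differences need an argument. By induction, $m*M*\hat u=m*M*u$, whose maximal causes are $m*M*G$ with $G\in\max u$. Since $\hat v$ does not mention $m$, such a cause remains maximal after adding $\hat v$ iff $M*G\notin\hat v$, that is, iff $G\notin v$. These are all the maximal causes of the sum that contain $m$, which proves the claim.

Name the gates by tuples of agents of a fixed length, and name each private label $\ell(g)$ after the first gate $g$ introducing it. The relations describing the circuit are decidable in time polynomial in $n$. Datalog with successor captures polynomial time (see Dantsin et al. 2001), and there are no other input relations to negate. So unlabelled definite rules define these relations, with values $0$ and $1$. Add the following schemata, where $X,Y,Z$ are tuples of variables:

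$$
\begin{array}{ll}
val(Z)\leftarrow input(Z),\,e & val(Z)\leftarrow addend(X,Z),\,val(X)\\
val(Z)\leftarrow one(Z) & val(Z)\leftarrow product(X,Y,Z),\,val(X),\,val(Y)\\
val(Z)\leftarrow action(A,Z),\,a_A\qquad & val(Z)\leftarrow \mathit{filter}(X,Y,Z),\,\{\ell(Y)\}\ \mathtt{contributed}\ val(X)\\
val(Z)\leftarrow label(Y,Z),\,\ell(Y) & val(Z)\leftarrow neg(X,Z),\,\mathit{not}\ val(X)
\end{array}
$$

Omit the last schema if there are no $\neg$ gates. After splitting off the description of the circuit, the instances with a false description atom can be dropped. The remaining rules are acyclic, and repeated splitting evaluates them gate by gate. ∎

We next compute with exponentially large families $(u_x)$ of values without private labels, indexed by bit strings $x$. We write $[\theta]$ for the value $1$ if $\theta$ holds and $0$ otherwise.

**Lemma 5.** *Start from $t$ and the action labels, and consider a sequence of the following operations on families:*

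*(a) forming $([\theta(x)])_x$, for a Boolean circuit $\theta$;*

*(b) summing over one index bit;*

*(c) forming $(u_{\theta(x')})_{x'}$, for a Boolean circuit $\theta$ with several outputs;*

*(d) taking $+$, $*$ or $-$ index by index;*

*(e) applying $\neg$ to a family with no index bits.*

*The sequence can be translated in polynomial time into a causal circuit. Each family with no index bits corresponds to a gate that is non-zero iff its value is. Only (e) introduces $\neg$ gates.*

*Proof.* Give each index bit $j$ two private labels $l_j^0,l_j^1$, its *switches*. For a family indexed by $x$, let $Z_x$ consist of all switches of the circuit, except $l_j^{1-x_j}$ for the index bits $j$ of that family. A gate $U$ *represents* the family if

$$
(W,Z_x)\in U\quad\text{iff}\quad W\in u_x.
$$

The input and the action labels represent themselves. Sums and products of gates represent sums and products of families with the same index bits. An unused index bit may be added if its switches do not occur in the construction of $U$.

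For (a), push the negations of $\theta$ to its inputs, at most doubling its size. Replace its literals by switches, disjunction by $+$ and conjunction by $*$.

For (b), note that $(W,Z)\in U-l$ iff $(W,Z\setminus\{l\})\in U$. So $(U-l_j^0)+(U-l_j^1)$ represents the sum over bit $j$.

For (c), take new bits $x'$ and form $\sum_x[x=\theta(x')]*u_x$.

For (d), first use (c) to copy both operands to the same new bits. Only the difference remains to be treated. Let the copies be represented by $U$ and $V$. Let $F$ be the product of all $l_j^0+l_j^1$ for the index bits, and of all other switches used to construct $U$ or $V$. If $(W',Z')\in F$ and $Z'\subseteq Z_x$, then $Z'$ agrees with $Z_x$ on every switch relevant to $U$ or $V$. Hence

$$
(W,Z_x)\in(F*U)-V\quad\text{iff}\quad\text{some }W'\subseteq W\text{ belongs to }u_x\text{ and not to }v_x,
$$

as required.

Finally, with no index bits, $Z_x$ contains all switches. So $U\ne0$ iff $u\ne0$, which also gives (e). Each operation adds polynomially many gates. ∎

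### A.5 Proof of Theorems 1, 2 and 3: sufficiency

Let $\mathcal J$ be in polynomial space, and let $t$ be the value of $e$ in a case with game $f$. All families below are defined by polynomially many operations of Lemma 5. The sequence of operations depends only on $n$ and is constructible in polynomial time.

*Partial games.* Identify coalitions with strings of $n$ bits and put

$$
E_S=t-\sum_{i=1}^n[i\notin S]*a_i.
$$

Let $f_W(S)=1$ iff $W\in E_S$. Each $f_W$ is a game, and $W\subseteq W'$ implies $f_W\le f_{W'}\le f$. If $W$ contains all the finitely many maximal causes of $t$, then $f_W=f$. Since values are closed under supergraphs,

$$
\text{every non-zero value contains some }W\text{ with }f_W=f. \tag{4}
$$

Write $|f|$ for the number of sufficient coalitions of $f$.

*Counting.* Numbers are written with $n+2$ bits. For a family $(g_S)$ put

$$
T^0_{S,k}=[k=0]+[k=1]*g_S,\qquad
T^{h+1}_{x,k}=\sum_{k_0,k_1}[k_0+k_1\ge k]*T^h_{x0,k_0}*T^h_{x1,k_1}.
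$$

By induction, $W\in T^h_{x,k}$ iff $W\in g_S$ for at least $k$ extensions $S$ of the string $x$ of length $n-h$. Let $T_k$ be the result at $h=n$ for the family $(E_S)$. Let $\bar E_{S,k}$ be the result for the family $([S'\ne S]*E_{S'})_{S'}$, with $S$ as an additional index. Then $W\in T_k$ iff $|f_W|\ge k$. Moreover, if $|f_W|=k$, then $W\in\bar E_{S,k}$ iff $f_W(S)=0$.

*Simulation.* Encode the configurations of a machine for $\mathcal J$ by strings of length $q=n^{O(1)}$. Define $R^0_{c,c',k}$ to be

- $1$, if $c'=c$ or $c'$ follows from $c$ by a step without a query;
- otherwise, the sum of $E_S$ if $c$ queries $S$ and answer $1$ leads to $c'$, and $\bar E_{S,k}$ if $c$ queries $S$ and answer $0$ leads to $c'$.

These cases are selected by Boolean circuits of polynomial size. Following Savitch (1970), put

$$
R^{h+1}_{c,c',k}=\sum_{c''}R^h_{c,c'',k}*R^h_{c'',c',k}.
$$

Let $Out^\beta_{i,k}$ be the sum of $R^q_{c,c',k}$, where $c$ is the initial configuration for $(n,i)$ and $c'$ ranges over the halting configurations with answer $\beta$. Membership of a fixed $W$ turns $+$ and $*$ into disjunction and conjunction. Therefore

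$$
\text{if }|f_W|=k,\text{ then }\ W\in Out^\beta_{i,k}\ \text{ iff }\ \mathcal J(f_W,i)=\beta. \tag{5}
$$

*Theorem 1.* The number $|f|$ is the largest $k$ with $T_k\ne0$. Compute its binary digits starting from the most significant. The next digit is $\neg\neg T_k$, where $k$ consists of the known digits, a one, and then zeros. A computed digit $\delta$ is substituted for an index bit by forming $\delta*u_1+(\neg\delta)*u_0$. In this way we obtain $Out^1_{i,|f|}$.

By (4) and (5), this value is non-zero iff $\mathcal J(f,i)=1$. Apply Lemmas 5 and 4, and add

$$
liable(A)\leftarrow output(A,X),\ val(X), \tag{6}
$$

where the description predicate $output$ gives the final gate for each agent.

*Theorem 2.* For a value $u$, put

$$
Next^\beta_i(u)=\sum_{k\le 2^n}\big((u*T_k*Out^\beta_{i,k})-T_{k+1}\big).
$$

By (5), $W\in Next^\beta_i(u)$ iff some $W'\subseteq W$ belongs to $u$ and has $\mathcal J(f_{W'},i)=\beta$. No $\neg$ gate is used.

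Every $f_W$ is at most $f$, and some $f_W$ equals $f$. So, for monotone $\mathcal J$, we have $Next^1_i(1)\ne0$ iff $\mathcal J(f,i)=1$. Lemmas 5 and 4, with rule (6), give a test-free law.

*Theorem 3.* Let the polynomial $m(n)$ bound the number of reversals. For each agent $i$, put $V_0=1$ and $V_j=Next_i^{\,j\bmod2}(V_{j-1})$. Then $V_j\subseteq V_{j-1}$. If $V_j\ne0$, there are $W_1\subseteq\dots\subseteq W_j$ on whose games the judgement alternates. Hence $V_{m(n)+2}=0$.

Let $j$ be largest with $V_j\ne0$. By (4), $V_j$ contains some $W$ with $f_W=f$. Since $V_{j+1}=0$, we must have $\mathcal J(f,i)=j\bmod2$. So it suffices to take the test-free law computing all these values and add

$$
liable(A)\leftarrow pair(A,X,Y),\ val(X),\ \mathit{not}\ val(Y),
$$

where $pair$ lists the gates for $V_j$ and $V_{j+1}$ with odd $j\le m(n)+1$. This law has two layers. ∎

**Remark 1.** The circuit for Theorem 1 uses differences only in operation (b) and in $E_S$. The family $(E_S)$ can also be obtained from $t$ by the $n$ steps $u\mapsto[i\in S]*u+[i\notin S]*(u-a_i)$, and $U-a_i$ represents $u-a_i$ directly. All differences then subtract a single label $l$. Such a difference is computed by the monotonic query "$l$ is not a vertex of $G$". So these queries and unrestricted negation also express every judgement in polynomial space.

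### A.6 Proof of Corollary 1

All the stated judgements can be computed by enumerating coalitions and keeping numbers of polynomially many bits. So Theorem 1 applies.

For the lower bound, list the subsets $S$ of $\{1,\dots,n-1\}$ by non-increasing size. Start with no sufficient coalitions. For each $S$ in turn, first make $S\cup\{n\}$ sufficient and then make $S$ sufficient. Every stage is a game. After the first addition, agent $n$ is pivotal in $S\cup\{n\}$. After the second, it is pivotal nowhere. The NESS test therefore has at least $2^n$ reversals, and Theorem 3 excludes a layered law. ∎

### A.7 Proof of Theorem 4

We first choose domains on which monotonic queries gain little by inspecting background labels. Boolean circuits in this subsection have fan-in two.

**Lemma 6.** *Let $P$ be a ground program of size $z$ with the syntax of Theorem 4. For each game $f$ on $n$ agents there is a case with game $f$, in which $e$ has a value $t_f$, such that the following holds. For every condition $c$ and assignment $y$, the function $f\mapsto c_y(t_f)$ has a monotone Boolean circuit of size $2^{O((z+n)^3)}$ in the bits $f(S)$.*

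*Proof.* Let $K$ consist of the action labels and the labels in the rules and terms of $P$. Each addend of $t_f$ will be the product of some $a_S$, where $f(S)=1$, with a *block* of background labels.

*Derivations.* A derivation in $P_y[t_f]$ is a finite tree of rule applications. A premise that is a term contributes one of its maximal causes, and a leaf for $e$ contributes an addend of $t_f$. A premise $(\psi::q)$ requires a derivation of $q$ whose graph $\psi$ accepts. The graph of a rule application is $(G_1*\dots*G_m)\cdot r$.

Accepted graphs are closed under subgraphs. So, by induction on the iteration of the rules, the values of atoms and literals are generated by the graphs of their derivations. We treat the literal of the condition $c$ as a premise at the root.

In these graphs, background labels have no incoming edges except loops. A graph is thus determined by its restriction $H$ to $K$ and by the *type* of each background vertex, that is, its set of successors in $K$. Order the background labels like the natural numbers. Write $G(H,\tau,b)$ for the graph with background vertices $b_1<\dots<b_m$ of types $\tau=\tau_1\cdots\tau_m$.

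*Homogeneous labels.* By Ramsey's theorem, there are infinite sets $B_1\supseteq B_2\supseteq\cdots$ of background labels with the following property. For increasing $m$-tuples $b$ from $B_m$, whether a query $\psi$ of $P$ accepts $G(H,\tau,b)$ depends only on $\psi$, $H$ and $\tau$. If it does accept, we say that $\psi$ *allows* $(H,\tau)$. For the empty word, this means that $\psi$ accepts $H$.

For a set $\mathcal T$ of types, call $(H,\mathcal T)$ *free for $\psi$* if $\psi$ allows $(H,\tau)$ for every word $\tau$ over $\mathcal T$. There are finitely many triples $(\psi,H,\mathcal T)$. So there is $\mu\ge1$ such that every failure of freeness is witnessed by a word of length at most $\mu$.

*Skeletons.* A *skeleton* is a derivation tree in which each leaf for $e$ carries only a sufficient coalition, and queries are not checked. The *state* of a subtree is a pair $(H,R)$, where $H$ is its graph on $K$. The set $R$ contains, for each leaf for $e$, the first rule label on the path from that leaf to the root of the subtree, or $\bot$ if there is none. The state of a rule application is determined by the rule and the states of its premises.

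Let $\mathcal T(H,R)$ consist of the successor sets in $H$ of the members of $R$, taking the empty set for $\bot$. A skeleton is *valid* if $(H,\mathcal T(H,R))$ is free for $\psi$ at every premise $(\psi::q)$.

There are $2^{O((z+n)^2)}$ states. So the existence of a valid skeleton is derivability, from the bits $f(S)$, in a definite program of size $2^{O((z+n)^3)}$. Unrolling its iteration gives a monotone circuit of the required size.

*The values $t_f$.* Let $\nu\ge1$ bound the number of leaves of a smallest valid skeleton, over all $f$, $y$ and $c$ for which one exists. Give each coalition $\nu$ blocks of $\mu$ labels, with all blocks disjoint. Take these $\lambda=2^n\nu\mu$ labels from $B_\lambda$, and arrange that the $j$th label of every block precedes the $(j+1)$th label of every block. Put

$$
t_f=\sum_{f(S)=1}\ \sum_{\beta\text{ a block of }S}a_S*\prod\beta .
$$

On these labels, a query accepts a graph iff it allows its word of types. It remains to show that a derivation exists iff a valid skeleton does.

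Given a smallest valid skeleton, assign distinct blocks to its leaves for $e$. At each premise, every background vertex then has a type in $\mathcal T(H,R)$. By freeness all queries succeed, and we obtain a derivation.

Conversely, suppose that the skeleton of a derivation is not valid at some premise $(\psi::q)$. Take a word $\tau_1\cdots\tau_m$ over $\mathcal T(H,R)$, with $m\le\mu$, that $\psi$ does not allow. Each $\tau_j$ arises from some leaf. Let $b_j$ be the $j$th label of the block at that leaf. Then $b_1<\dots<b_m$, and the type of $b_j$ contains $\tau_j$. So the rejected graph $G(H,\tau,b)$ is a subgraph of the accepted graph of the premise. This contradicts the monotonicity of $\psi$. ∎

For a finite set $\Omega$, let $\Omega_p$ be a random subset containing each point independently with probability $p$. We use the *robust sunflower lemma* (Alweiss et al. 2021; Rao 2020; Bell et al. 2021):

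> There is a constant $C\ge1$ such that the following holds for all $\ell\ge1$ and $0<p,\varepsilon\le1/2$. Every family of more than $(Cp^{-1}\log(\ell/\varepsilon))^\ell$ subsets of $\Omega$ of size $\ell$ has a *kernel*: a proper subset $A$ of some member such that $A\cup\Omega_p$ contains a member with probability at least $1-\varepsilon$.

The next lemma is the approximation method in the form used by Cavalar et al. (2022).

**Lemma 7.** *Let $|\Omega|=N\ge2$ and let $w\ge1$ be an integer. Let $Y$ be a random subset of $\Omega$ with $\Pr[A\subseteq Y]\le\sigma^{|A|}$ whenever $|A|\le2w$. Put $\varepsilon=N^{-4w}$ and $p=4C\sigma\log(2w/\varepsilon)$, and suppose that $0<p\le1/2$. Then a monotone circuit with at most $2^w$ gates that always accepts $Y$ accepts $\Omega_p$ with probability at least $1-N^{-w}$.*

*Proof.* A family of sets *accepts* the supersets of its members. We approximate each gate by an antichain of sets of size at most $w$, having at most $(4\sigma)^{-\ell}$ members of each size $\ell$. Inputs and constants are represented exactly.

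At an OR gate take the union of the two families, and at an AND gate take the pairwise unions of their members. Keep the minimal sets. While some size $\ell\le2w$ has too many members, add a kernel and again keep the minimal sets. Finally, discard the sets of size greater than $w$.

The kernels added at one gate are distinct sets of size less than $2w$, so there are at most $N^{2w}$ of them. Each addition changes the answer on $\Omega_p$ with probability at most $\varepsilon$. Discarding changes the answer on $Y$ with probability at most $\sum_{\ell>w}4^{-\ell}=4^{-w}/3$.

The final family therefore accepts $Y$ with probability at least $1-2^w4^{-w}/3>1/3$. Its non-empty members account for probability at most $\sum_{\ell\ge1}4^{-\ell}=1/3$. So it contains the empty set and accepts everything. Hence the circuit rejects $\Omega_p$ with probability at most $2^wN^{2w}\varepsilon\le N^{-w}$. ∎

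*Proof of Theorem 4.* For $n<52$, let $\mathcal J=0$. Otherwise put

$$
h=\lfloor n/52\rfloor,\qquad w=2^h,\qquad d=w^4,\qquad Q=w^{13},\qquad \Omega=\mathbb F_Q^2,\qquad N=Q^2=2^{26h}.
$$

Call $X\subseteq\Omega$ *dependent* if the vectors $(\xi^\alpha\eta^\beta)_{\alpha+\beta\le d}$, for $(\xi,\eta)\in X$, are linearly dependent over $\mathbb F_Q$. Fix $26h$ disjoint pairs of agents. Encode a point $u$ by the coalition $S_u$ that takes one agent from each pair, according to the bits of $u$. Define

$$
\mathcal J(f,i)=1\quad\text{iff}\quad\{u\mid f(S_u)=1\}\text{ is dependent.}
$$

This judgement is monotone. Expanding over $\mathbb F_2$ reduces it to the rank of a binary matrix of dimensions $2^{O(n)}$, whose entries are computable in polynomial space. Rank is in uniform $\mathrm{NC}^2$ (Mulmuley 1987), and hence computable in space quadratic in the logarithm of the dimensions (Borodin 1977). So $\mathcal J$ is in polynomial space, and by Theorem 2 it has a test-free law.

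Suppose that $P$ gives the verdicts of $\mathcal J$ and that $(z+1)^s\le w^{1/4}$. For $X\subseteq\Omega$, consider the game whose minimal sufficient coalitions are the $S_u$ with $u\in X$, and let $t_X$ be its value from Lemma 6. The verdict on $t_X$ tells whether $X$ is dependent. Each bit of the game is a disjunction of bits of $X$. Since $(z+n)^3=o(w)$, for large $n$ any disjunction of at most $z$ functions $X\mapsto c_y(t_X)$ has a monotone circuit with at most $2^w$ gates.

*Dependent sets.* Choose uniformly a polynomial $g$ of degree less than $2w$ and, independently, a set of $2wd$ elements $\xi\in\mathbb F_Q$. Let $Y$ consist of the points $(\xi,g(\xi))$. Substituting $g$ for $\eta$ turns every monomial into a polynomial of degree at most $(2w-1)d$. So the vectors of $Y$ have rank at most $(2w-1)d+1<2wd$, and $Y$ is always dependent.

The values of $g$ at any $2w$ distinct arguments are independent and uniform. So Lemma 7 applies with $\sigma=2wd/N$, giving $pN=O(w^6\log w)$.

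*Independent sets.* Let $X_0=\emptyset$, and for $j<w$ obtain $X_{j+1}$ from $X_j$ by adding a fresh copy of $\Omega_p$. The expected size of $X_w$ is $O(w^7\log w)$. So $|X_w|\le d^2/2$ with probability $1-o(1)$.

Condition on such a size and reveal the points in random order. There are more than $d^2/2$ monomials, so at each step some non-zero polynomial of degree at most $d$ vanishes on all earlier points. It has at most $dQ$ zeros, including those points. The next point is therefore a zero with probability at most $d/Q$, and otherwise its vector lies outside the span of the earlier ones. Since $d^3/Q=1/w$, the set $X_w$, and hence every $X_j$, is independent with probability $1-o(1)$.

*Counting changes.* Fix an independent $X_j$ and let $y=y_{t_{X_j}}$. Let $\Gamma(Z)$ be the disjunction of $c_y(t_{X_j\cup Z})$ over the conditions $c$ false in $y$. Since $X_j\cup Y$ is dependent, adding $Y$ changes the verdict. By Lemma 3, $\Gamma$ always accepts $Y$. By Lemma 7, it accepts the next copy of $\Omega_p$ with probability at least $1-N^{-w}$. In that event, Lemma 3 gives $\rho(t_{X_{j+1}})>\rho(t_{X_j})$.

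So, with probability at least $1-o(1)-wN^{-w}>0$, the vector $\rho$ increases $w$ times. But it takes at most $(z+1)^s\le w^{1/4}$ values, a contradiction. Hence $(z+1)^s>w^{1/4}\ge2^{n/209}$ for all sufficiently large $n$.

The groundings of a layered law have polynomial size and a constant number of layers, which gives the last assertion. ∎
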